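\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cD}{\overline{\mathbb{D}}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\title{Two-sided, size-independent performance bounds\\ for optimal feedback control with few inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large networks are often regulated through few inputs, and the linear quadratic cost of doing so is known to grow at least exponentially in the number of unstable modes per input. Bounds of this kind can miss the true cost by an exponential factor. We give lower and upper bounds for an arbitrary real dynamics matrix $A$, which need not be normal, diagonalizable or unstable. They involve two quantities computed from the singular values of $I-zA$ at a resolution $\epsilon$: a multiplicity $k_\epsilon$ and a potential $\Psi_\epsilon$. With identity weights, any $m$ inputs of gain at most one have worst-case cost at least $\frac12\epsilon^2\exp(2\Psi_\epsilon/(m+2k_\epsilon))$. Conversely, if $m\ge 4k_\epsilon+6$ and the input directions may be chosen freely, the cost $\exp(2\Psi_\epsilon/(m-2k_\epsilon-3))$ is achievable up to a factor polynomial in $\|A\|$ and $1/\epsilon$ and independent of the network size $n$. As applications, we find the exact growth exponent for banded Toeplitz networks with $1\ll m\ll n$ freely chosen inputs, and show that evenly spaced nodes attain it on an unstable undirected path when also $m\log m\ll n$.
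\end{abstract}

\section{Introduction}
Power grids, vehicle strings and other networked systems have far more states than actuators. Before designing a controller for such a system, one would like to know what performance a given number of actuators can deliver, and which features of the dynamics decide it. A complete answer needs both a limitation that applies to every design and a design that comes close to it.

Rank conditions determine how many inputs make control possible \cite{liu,yuan}. Bounds on the controllability Gramian show that the required energy can nevertheless be exponentially large \cite{pzb,olshevsky}. Summers and Ruths \cite{sr} brought this conclusion to feedback control, and \cite{grs} extends their analysis to robust control. The main theorem of \cite{sr} states that if $A$ has an invertible eigenvector matrix $V$ and $\bar n\ge1$ eigenvalues of modulus at least $\eta>1$, then the Riccati solution for any $m$ actuated nodes satisfies
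\begin{equation}\label{old}
\lambda_{max}(P)\ge \mathrm{cond}^{-2}(V)\,(1-\eta^{-2})\,\eta^{2(\bar n/m-1)}.
\end{equation}
A related exponential obstruction for diagonalizable systems appears in \cite{ranmilo}. Stronger estimates follow from the Bode and Poisson integrals \cite{fl,elia}. They also follow from Zolotarev bounds for Lyapunov equations \cite{bt,cks,fh}, applied to the unstable part of $A$. All of these are one-sided and rely on unstable eigenvalues, although non-normality is known to be a serious obstacle to localized control \cite{gh}. In the other direction, corona estimates \cite{tw} bound the cost of a given actuator set, and the best Gramian for $m$ inputs has been determined for a fixed cyclic matrix as the horizon tends to zero \cite{tz}. We know of no earlier pair of comparable lower and upper bounds on the best $m$-input feedback cost of a general matrix.

This paper makes three contributions. Let $J_m(A)$ be the least worst-case cost, with identity weights, over all input matrices with $m$ columns and norm at most one. First, we prove the left inequality in
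\begin{equation}\label{headline}
\frac{\epsilon^2}{2}\exp\frac{2\Psi_\epsilon}{m+2k_\epsilon}\ \le\ J_m(A)\ \le\ \Big(\frac{2a}{\epsilon}\Big)^{C}\exp\frac{2\Psi_\epsilon}{m-2k_\epsilon-3}
\end{equation}
for every $A$, $m$ and $\epsilon\in(0,1]$. Here $a=\max\{1,\|A\|\}$, and $k_\epsilon$, $\Psi_\epsilon$ are defined in \eqref{defs}. This bound covers node actuators, and it can be exponentially large even when all eigenvalues are zero. Second, and this is the main result, we prove the right inequality for every $A$ and $4k_\epsilon+6\le m\le n$, with an absolute constant $C$. The inputs that achieve it are orthonormal but need not act on single nodes. Finally, we compute the exponent for banded Toeplitz networks with $1\ll m\ll n$. For the unstable path with $1\ll m$ and $m\log m\ll n$, we prove that evenly spaced nodes attain this exponent. Their near optimality was observed empirically in \cite{sr}.

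Section II sets up the problem. Section III proves the two bounds, Section IV applies them to networks on a line, and Section V concludes.

\textbf{Notation.} We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\D$ for the open unit disc. The letter $C$ denotes positive absolute constants that may change between occurrences. For $f$ on $\cD$, $\cP f$ is the Poisson integral of its boundary values, and $\gap(f)=\sup_{\D}(\cP f-f)$. The gap is nonnegative for continuous $f$ and zero for harmonic $f$, and
\begin{equation}\label{osc}
c_1\le f-g\le c_2\ \text{ on }\cD\quad\Longrightarrow\quad|\gap(f)-\gap(g)|\le c_2-c_1 .
\end{equation}

\section{Preliminaries}
\subsection{Optimal feedback control}
Consider $x_{t+1}=Ax_t+Bu_t$ with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $\|B\|\le1$, and fix $a\ge\max\{1,\|A\|\}$. Actuating a node set $S$ corresponds to the matrix $B_S$ with columns $e_i$, $i\in S$. The cost is $\sum_{t\ge0}(x_t^*Qx_t+|u_t|^2)$ with $Q\succeq0$. If $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable, its minimum is $x_0^*Px_0$, where $P\succeq Q$ is the stabilizing Riccati solution. Put
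\[
H=I+B^\top PB,\qquad K=H^{-1}B^\top PA,\qquad A_c=A-BK.
\]
Then $A_c$ is Schur stable, and the Riccati equation says that for all complex $x,u$,
\begin{equation}\label{ric}
x^*Qx+|u|^2+(Ax+Bu)^*P(Ax+Bu)-x^*Px=|H^{1/2}(u+Kx)|^2 .
\end{equation}

\textbf{Actuator design.} For $Q=I$ let $J(A,B)=\lambda_{max}(P)$, or $\infty$ if the pair is not stabilizable, and let
\[
J_m(A)=\inf\{J(A,B):B\in\R^{n\times m},\ \|B\|\le1\}.
\]
This is nonincreasing in $m$, and $J_m(A)\le1+a^2$ for $m\ge n$.

\subsection{Multiplicity, potential and margin}
Let
\[
D(z)=I-zA,\qquad F(z)=[\,D(z),\,-B\,],\qquad \Phi_s=DD^*+sBB^\top,\qquad \Phi=\Phi_1=FF^*.
\]
For $\epsilon\in(0,1]$ define
\begin{equation}\label{defs}
k_\epsilon=\max_{z\in\cD}\#\{i:\sigma_i(D(z))<\epsilon\},\qquad
U_\epsilon(z)=\sum_{i=1}^n\log\max\{\sigma_i(D(z)),\epsilon\},\qquad
\Psi_\epsilon=\gap(U_\epsilon).
\end{equation}
These depend only on $A$. The integer $k_\epsilon$ is a robust version of the largest geometric multiplicity of an eigenvalue outside $\D$. Without truncation,
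\begin{equation}\label{green}
(\cP U_0-U_0)(z)=\sum_{|\lambda_i(A)|>1}\log\Big|\frac{\bar\lambda_i-z}{1-z\lambda_i}\Big|,
\end{equation}
whose value at $0$ is the logarithm of the Mahler measure $\mathcal M=\prod_i\max\{1,|\lambda_i(A)|\}$. Truncating small singular values is a standard device for non-normal random matrices \cite{bc}. It makes $\Psi_\epsilon$ respond to pseudospectra \cite{te}.

We say that $(A,B)$ has \emph{margin} $\delta\in(0,1]$ if $\Phi\succeq\delta^2I$ on $\cD$. Such a pair is stabilizable by the Hautus test, and we set $\varphi_B=\frac12\log\det\Phi$ and $\Psi(A,B)=\gap(\varphi_B)$.

The first lemma is a form of the classical return difference identity \cite{am}. Define, on $\cD$,
\[
X(z)=(I-zA_c)^{-1}BH^{-1/2},\quad M(z)=H^{-1/2}-zKX(z),\quad \Gamma=\begin{bmatrix}X\\M\end{bmatrix},\quad h(z)=\sqrt{\det H}\,\det(I-zA_c).
\]
Since $h$ has no zero in $\cD$, $\log|h|$ is harmonic there.

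\begin{lemma}\label{lem:rd}
For $z\in\cD$ and $s\ge0$ we have $F\Gamma=0$,
\begin{equation}\label{rd}
X^*\big(|z|^2Q+(1-|z|^2)P\big)X+M^*M=I,\qquad \det(sX^*X+M^*M)=\frac{\det\Phi_s}{|h|^2}.
\end{equation}
In particular, if $Q=I$, then $\Gamma$ is a contraction on $\cD$ and an isometry on $\partial\D$, its range is $\ker F$, and $\log|h|=\cP\varphi_B$.
\end{lemma}
\begin{proof}
We have $DX=(I-zA_c)X-zBKX=BM$, so $F\Gamma=0$. Apply \eqref{ric} to $x=zXc$ and $u=Mc$. Then $Ax+Bu=Xc$ and $u+Kx=H^{-1/2}c$, which gives the first identity. Sylvester's determinant identity gives $\det M=\det D/h$. Where $D$ is invertible, $X=D^{-1}BM$, so
\[
\det(sX^*X+M^*M)=|\det M|^2\det(I+sD^{-1}BB^\top D^{-*})=\det\Phi_s/|h|^2 .
\]
Continuity covers the remaining points. The last assertions follow from $P\succeq I$ and from $\Phi\succ0$, which is the Hautus test.
\end{proof}

\begin{lemma}\label{lem:cmp}
On $\cD$, $\frac12\log\det\Phi_s-U_\epsilon\le\frac m2\log(1+s/\epsilon^2)$. If $\Phi_s\succeq\delta^2I$ with $\delta\in(0,1]$, then also $\frac12\log\det\Phi_s-U_\epsilon\ge-k_\epsilon\log(1/\delta)$.
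\end{lemma}
\begin{proof}
Raising the eigenvalues of $DD^*$ that lie below $\epsilon^2$ to $\epsilon^2$ gives a larger matrix with determinant $e^{2U_\epsilon}$. Adding $sBB^\top$ multiplies this determinant by at most $(1+s/\epsilon^2)^m$. For the second claim, the $i$th eigenvalue of $\Phi_s$ is at least $\max\{\sigma_i(D),\delta\}^2$, and at most $k_\epsilon$ of the $\sigma_i(D)$ are below $\epsilon$.
\end{proof}

\section{Two-sided bounds on optimal feedback performance}
We first bound the cost of every input matrix from below, and then construct one that comes close to this bound.

\subsection{Lower bound for arbitrary network dynamics}
\begin{theorem}\label{thm:low}
Let $A\in\R^{n\times n}$, and let $B$ have $m$ columns and $\|B\|\le1$. Suppose that $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.
\begin{enumerate}
\item[(a)] $\lambda_{max}(P)\ge\max\{\max_i|\lambda_i(A)|^2,\ \mathcal M^{2/m}\}-1$.
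\item[(b)] If $Q\succeq qI$ with $q\in(0,1]$, then for every $\epsilon\in(0,1]$,
\begin{equation}\label{low}
\lambda_{max}(P)\ge\frac{q\epsilon^2}{2}\exp\frac{2\Psi_\epsilon}{m+2k_\epsilon}.
\end{equation}
If in addition $m<k_\epsilon$, then $\lambda_{max}(P)>q/(2\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $p=\lambda_{max}(P)$, and take $q=0$ in part (a). The weight in the first identity of \eqref{rd} lies between $qI$ and $pI$, so
\begin{equation}\label{sandwich}
\det\Phi_q\le|h|^2\le\det\Phi_p\quad\text{on }\cD.
\end{equation}

(a) Since $|\det D|\le|h|$ on $\partial\D$, Jensen's formula gives $\mathcal M\le h(0)\le(1+p)^{m/2}$. If $y^*A=\lambda y^*$ with $|y|=1$ and $|\lambda|>1$, the optimal input from $x_0=y$ satisfies $1=-\sum_t\lambda^{-t-1}y^*Bu_t$. By Cauchy--Schwarz, $1\le p/(|\lambda|^2-1)$.

(b) We first show that
\begin{equation}\label{hautus}
\Phi_q\succeq(q/2p)^2I\quad\text{on }\cD.
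\end{equation}
Follow the optimal trajectory from a complex unit vector $y$. Put $V_t=x_t^*Px_t$ and $c_t=V_t-V_{t+1}$. Then $c_t\ge q|x_t|^2+|u_t|^2\ge(q/p)V_t$ and $c_t\le2\sqrt{V_t}(\sqrt{V_t}-\sqrt{V_{t+1}})$. Hence
\[
\sqrt{c_t}\le2\sqrt{p/q}\,(\sqrt{V_t}-\sqrt{V_{t+1}}),\qquad \textstyle\sum_t\sqrt{c_t}\le2p/\sqrt q .
\]
For $z\in\cD$, the vectors $\hat x=\sum z^tx_t$ and $\hat u=\sum z^{t+1}u_t$ therefore satisfy $q|\hat x|^2+|\hat u|^2\le4p^2/q$. They also satisfy $D(z)\hat x-B\hat u=y$. Multiplying by $y^*$ and using Cauchy--Schwarz gives $1\le(y^*\Phi_qy/q)(4p^2/q)$, which is \eqref{hautus}.

Now $p\ge q$, so \eqref{sandwich}, \eqref{hautus} and Lemma \ref{lem:cmp} give
\[
-k_\epsilon\log\frac{2p}{q}\ \le\ \log|h|-U_\epsilon\ \le\ \frac m2\log\Big(1+\frac p{\epsilon^2}\Big)\ \le\ \frac m2\log\frac{2p}{q\epsilon^2}.
\]
By \eqref{osc}, $2\Psi_\epsilon\le(m+2k_\epsilon)\log(2p/(q\epsilon^2))$, which is \eqref{low}. If $m<k_\epsilon$, then for some $z\in\cD$ there is a unit vector $y$ with $B^\top y=0$ and $|D(z)^*y|<\epsilon$. Then \eqref{hautus} gives $q/(2p)<\epsilon$.
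\end{proof}

\textbf{Discussion.} Part (a) is the classical Bode-type limitation (compare \cite{elia}), and we include it for comparison. Its right side is at least $\eta^{2\max\{1,\bar n/m\}}-1\ge(1-\eta^{-2})\eta^{2\bar n/m}$, so it already implies \eqref{old}. Part (b) charges for the state as well as the input, a refinement suggested in \cite{sr}. This lets it detect transient amplification that no eigenvalue reveals.

\subsection{Upper bound for arbitrary network dynamics}
From now on $Q=I$ and $N=2a/\epsilon\ge2$. The inputs are divided into two groups. A random group, slightly larger than $k_\epsilon$, provides a margin. The remaining $r$ inputs are chosen to maximize a determinant, which forces them to share the potential and produces the exponent $2\Psi_\epsilon/r$. Maximal volume choices are familiar from matrix approximation \cite{gt}. The use of a smooth right inverse of $F$, its $\bar\partial$ derivative, and a subharmonic potential comes from work on the corona problem \cite{tw}.

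For a power series $\xi=\sum\xi_tz^t$ and $1\le T\le\infty$, call $(\sum_{t<T}|\xi_t|^2)^{1/2}$ its \emph{$T$-norm}. For $T=\infty$ this is the $H^2$ norm. For a $\CC^n$-valued series $d$, let $[d]_T$ be the least $T$-norm of a series $\xi$ such that $F\xi$ and $d$ have the same first $T$ coefficients. This is a seminorm. Writing $\xi_t=(x_{t+1},u_t)$, the equation $F\xi=Ax_0$ says that $(x,u)$ is a trajectory from $x_0$. Thus
\begin{equation}\label{semi}
x_0^*Px_0=|x_0|^2+[Ax_0]_\infty^2 .
\end{equation}
We write $F'=[-A,0]$ for the derivative of $F$, and $\Pi=I-F^*\Phi^{-1}F$ for the orthogonal projection onto $\ker F$. The proof uses four lemmas.

\begin{lemma}\label{lem:dbar}
At any $z\in\CC$ with $\Phi(z)\succeq\delta^2I$, we have $0\le\Delta\varphi_B(z)\le2ma^2/\delta^2$. If $(A,B)$ has margin $\delta$, then:
\begin{enumerate}
\item[(a)] $\Psi(A,B)\le ma^2/(2\delta^2)$.
\item[(b)] Every $d\in\CC^n$ can be written as
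\[
d=F(z)\xi_d(z)+\frac1\pi\int_\D F'\nu_d(\omega)\,d^2\omega\qquad(z\in\D),
\]
where $\|\xi_d\|_{H^2}\le|d|/\delta$, $\nu_d(\omega)\in\ker F(\omega)$ and $|\nu_d(\omega)|\le a|d|/\delta^2$.
\item[(c)] $J(A,B)\le1+9(a/\delta)^4e^{2\Psi(A,B)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiation gives $\Delta\varphi_B=2\tr(\Phi^{-1}F'\Pi F'^*)$, and $\Pi$ has rank $m$. This proves the first claim. The maximum principle then gives $\cP\varphi_B-\varphi_B\le\frac{ma^2}{2\delta^2}(1-|z|^2)$, which is (a).

For (b), let $g=F^*\Phi^{-1}d$ and $\nu_d=\bar\partial g=\Pi F'^*\Phi^{-1}d$. Let $\xi_d$ be the Cauchy integral of $g|_{\partial\D}$, that is, its orthogonal projection onto $H^2$. The norm bounds are immediate. The Cauchy--Pompeiu formula reads
\[
g(z)=\xi_d(z)+\frac1\pi\int_\D\frac{\nu_d(\omega)}{z-\omega}\,d^2\omega .
\]
Multiply it by $F(z)$, and use
\begin{equation}\label{pencil}
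F(z)\nu=(z-\omega)F'\nu\qquad\text{for }\nu\in\ker F(\omega).
\end{equation}

For (c), write $\Psi=\Psi(A,B)$. By Lemma \ref{lem:rd}, $\Gamma(\omega)$ is a contraction with $\det\Gamma^*\Gamma\ge e^{-2\Psi}$. So any $\nu=(x,u)\in\ker F(\omega)$ equals $\Gamma(\omega)c$ with $|c|\le e^\Psi|\nu|$. By \eqref{semi} and \eqref{rd}, $[F'\nu]_\infty^2\le x^*Px\le|c|^2/(1-|\omega|^2)$. Integrating in (b) gives $[d]_\infty\le3a\delta^{-2}e^\Psi|d|$, and \eqref{semi} finishes the proof.
\end{proof}

The next lemma lets real inputs act on complex subspaces without doubling their number.

\begin{lemma}\label{lem:ball}
Let $G$ be a real standard Gaussian matrix with $l$ rows, and let $Y$ be a subspace of its complexified domain with complex dimension $k$, $1\le k<l$. Let $0<\tau\le1\le\Lambda$. The event that $\|G\|\le\Lambda\sqrt l$ and $|Gy|\le\tau\sqrt l$ for some unit $y\in Y$ has probability at most $(C\Lambda)^{2l}\tau^{l-k}$.
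\end{lemma}
\begin{proof}
By the Takagi factorization \cite{hj}, $Y$ has an orthonormal basis matrix $V=V_1+iV_2$ for which $V^\top V$ is real, diagonal and nonnegative. Together with $V^*V=I$, this gives $V_1^\top V_2=0$ and $\frac12I\preceq V_1^\top V_1\preceq I$. Hence
\[
\hat G=GV(V_1^\top V_1)^{-1/2}=G_1+iG_2,
\]
where $G_1$ is standard Gaussian and independent of $G_2$. On the event, $\|\hat G\|\le2\Lambda\sqrt l$ and $\sigma_k(\hat G)\le2\tau\sqrt l$. Multiplying a singular vector by a complex scalar, we find $c=c_1+ic_2$ with $|c_1|=1$, $|c_2|\le1$, $c_1\perp c_2$ and $|\hat Gc|\le4\tau\sqrt l$.

Take a $(\tau/\Lambda)$-net of the unit sphere of $\R^k$ with at most $(3\Lambda/\tau)^k$ points $c_1'$. For each of them, take a maximal $(\tau/\Lambda)$-separated set of points $c_2'$ in the unit ball of $(c_1')^\perp$. Some $c'=c_1'+ic_2'$ lies within $3\tau/\Lambda$ of $c$, and so $|\hat Gc'|\le10\tau\sqrt l$.

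For fixed $c'$ and given $G_2$, the real and imaginary parts of $\hat Gc'$ are independent Gaussian vectors with covariances $I$ and $|c_2'|^2I$. A ball of radius $10\tau\sqrt l$ in $\R^l$ has volume at most $(C\tau)^l$. So $|\hat Gc'|\le10\tau\sqrt l$ has probability at most $(C\tau)^l\min\{1,C\tau/|c_2'|\}^l$. For each $c_1'$ and $j\ge0$, at most $(3\cdot2^j\Lambda)^k$ points $c_2'$ have norm at most $2^j\tau$. Since $l>k$, the total probability is at most
\[
(3\Lambda/\tau)^k(C\tau)^l\sum_{j\ge0}(3\cdot2^j\Lambda)^k(C2^{-j})^l\le(C\Lambda)^{2l}\tau^{l-k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:margin}
Let $k=k_\epsilon$ and $k+3\le l\le n$. There is $B_0\in\R^{n\times l}$ with orthonormal columns such that $(A,B_0)$ has margin $N^{-Cl/(l-k)}$.
\end{lemma}
\begin{proof}
If $k=0$, every $B_0$ has margin $\epsilon$, so let $k\ge1$. We first remove the dependence on $n$. Take an $\epsilon/(4a)$-net of $\cD$ with at most $36N^2$ points. At each net point, collect the left singular vectors of $D$ with singular value below $\epsilon$. Their real and imaginary parts span a space $E\subset\R^n$ with $\dim E\le72N^2k$. Let $\Pi_E$ be the orthogonal projection onto $E$.

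For any $z\in\cD$, let $Y_z$ be spanned by the left singular vectors of $D(z)$ with singular value at most $\epsilon/4$. Then $\dim Y_z\le k$. If $y\in Y_z$ and $z'$ is the nearest net point, then $|D(z')^*y|\le\epsilon|y|/2$. So $y$ is within $|y|/2$ of the complexification of $E$, and $|\Pi_Ey|\ge|y|/2$.

Let $G:E\to\R^l$ be standard Gaussian. By \cite{ds}, $\mathbf E\|G\|\le\sqrt l+\sqrt{\dim E}\le10N\sqrt l$. Thus $\|G\|\le\Lambda\sqrt l$ with probability at least $\frac12$, where $\Lambda=20N$. For $\tau\in(0,1]$ put $\beta=\tau/(2\Lambda)$ and $\delta=\epsilon\beta/18$, and take a second net of $\cD$, with radius $\delta/a$ and at most $CN^4/\tau^2$ points. Apply Lemma \ref{lem:ball} to each nonzero space $\Pi_EY_z$ with $z$ in this net. The probabilities sum to at most
\[
N^{C_1l}\tau^{l-k-2}\le N^{C_1l}\tau^{(l-k)/3}
\]
with $C_1$ absolute. This is below $\frac12$ for $\tau=N^{-3(C_1+1)l/(l-k)}$. So for some $G$, the matrix defined by $B^\top=G\Pi_E/(\Lambda\sqrt l)$ satisfies $\|B\|\le1$, and $|B^\top y|\ge\beta|y|$ whenever $y\in Y_z$ and $z$ is in the second net.

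At such a point $z$, split a unit vector as $y=y'+y''$ with $y'\in Y_z$ and $y''\perp Y_z$, and let $e=|F(z)^*y|$. Then
\begin{equation}\label{split}
|y''|\le4e/\epsilon,\qquad \beta|y'|\le e+|y''|\le5e/\epsilon,\qquad\text{so}\quad e\ge\epsilon\beta/9 .
\end{equation}
Thus $\sigma_n(F)\ge2\delta$ on the net. Since $F$ is $a$-Lipschitz, $(A,B)$ has margin $\delta$. Finally, choose $B_0$ with $l$ orthonormal columns whose span contains the range of $B$. Then $B_0B_0^\top\succeq BB^\top$, so the margin is retained.
\end{proof}

The following lemma is the central step. Compared with Lemma \ref{lem:dbar}(c), it says that $r$ additional inputs divide the exponent by $r$.

\begin{lemma}\label{lem:root}
Let $B_0$ have $l$ orthonormal columns, let $(A,B_0)$ have margin $\delta$, and let $r\ge1$ and $m=l+r\le n$. There is $B_1\in\R^{n\times r}$ such that $B=[B_0,B_1]$ has orthonormal columns and
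\[
J(A,B)\le C\Big(\frac a\delta\Big)^{14}\exp\frac{2\Psi(A,B_0)+4l}{r}.
\]
\end{lemma}
\begin{proof}
Write $\Psi_0=\Psi(A,B_0)$, and set
\[
R=1+\frac{\delta^2}{6a^2},\qquad \mu=\frac\delta3\exp\Big(-\frac{\Psi_0+l}{r}\Big),\qquad T=\Big\lceil C_2\frac mr\Big(\frac a\delta\Big)^4\Big\rceil,\qquad \Lambda=\frac{66a^3T}{\delta^2\mu}.
\]
Lemma \ref{lem:dbar}(a) gives $\log(2\Lambda)\le\log T+C\frac mr(a/\delta)^2$. Also $\log R\ge\delta^2/(7a^2)$. We may therefore fix the absolute constant $C_2$ so that
\begin{equation}\label{horizon}
R^{T-1}\ge2\Lambda .
\end{equation}

\emph{Step 1: dilation.} For $|z|\le R$ we have $\sigma_n([D(z),-B_0])\ge\delta-a(R-1)\ge\delta/2$. Hence $\Delta\varphi_{B_0}\le8la^2/\delta^2$ there. Let $g$ be harmonic in $|z|<R$ with boundary values $\varphi_{B_0}$. The maximum principle gives
\[
g-\varphi_{B_0}\le2la^2\delta^{-2}(R^2-|z|^2),
\]
which is at most $l$ for $1\le|z|\le R$. It follows that $g\le\cP\varphi_{B_0}+l$ in $\D$. So $(RA,B_0)$ has margin $\delta/2$, and $\Psi(RA,B_0)\le\Psi_0+l$. In Steps 2--4 all objects, including $F$ and $[\cdot]_T$, refer to the matrix $RA$, whose norm is at most $2a$.

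\emph{Step 2: maximal volume.} Let $\cL$ be the real $nT\times(n+m)T$ matrix of multiplication by $F$ on the first $T$ coefficients. Its state block is unit lower triangular, so it has full row rank. Choose $B_1$ to maximize $\det(\cL\cL^\top)$ subject to $B^\top B=I$. Put $\cW=(\cL\cL^\top)^{-1/2}$, so that $[d]_T=|\cW d|$ when $d$ is identified with its first $T$ coefficients.

Let $w\in\R^m$ be a unit vector supported on the last $r$ coordinates. We claim that if $\xi=(x,u)$ satisfies $F\xi=0$ and has $T$-norm at most one, then the scalar series $f=w^\top u$ satisfies
\begin{equation}\label{maxvol}
[fv]_T\le2T|v|\qquad\text{for all }v\in\CC^n .
\end{equation}
First let $v$ be a real unit vector orthogonal to the range of $B$. The matrices
\[
B_\theta=B+\big((\cos\theta-1)Bw+\sin\theta\,v\big)w^\top
\]
are admissible in the maximization. Let $\cL_\theta$ be the corresponding matrices, and let $\dot\cL$ be their derivative at $\theta=0$. For real unit vectors $\chi\in\ker\cL$ and $y\in\R^{nT}$, put
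\[
V=\cL^\top\cW(I-yy^\top)+\chi y^\top,\qquad \phi(\theta)=\det(\cW\cL_\theta V).
\]
Since $V^\top V=I$, maximality gives $\phi(\theta)^2\le\det(\cL_\theta\cL_\theta^\top)/\det(\cL\cL^\top)\le1$. The difference $\cL_\theta-\cL$ is linear in the two variables $\cos\theta-1$ and $\sin\theta$, and has rank at most $T$ for arbitrary values of these variables. So $\phi$ is a trigonometric polynomial of degree at most $T$. Bernstein's inequality, $\max|\phi'|\le T\max|\phi|$, gives $|\phi'(0)|\le T$.

On the other hand, $\cW\cL V=I-yy^\top$ has adjugate $yy^\top$, and $Vy=\chi$. Hence $\phi'(0)=y^\top\cW\dot\cL\chi$. So $\cW\dot\cL$ has norm at most $T$ on $\ker\cL$, and also on its complexification. As $\dot\cL\xi=-fv$, we obtain $[fv]_T\le T$.

If instead $v=Bc$, then $fv=F\cdot(0,-fc)$, so $[fv]_T\le|v|$. Thus $[fv]_T\le\sqrt2\,T|v|$ for all real $v$. Splitting a complex $v$ into real and imaginary parts gives \eqref{maxvol}.

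\emph{Step 3: a trajectory that uses the new inputs.} Fix $\omega\in\D$, and evaluate all functions there. By Lemma \ref{lem:rd}, the polar decomposition $\Gamma=\Omega\Sigma$ satisfies
\[
\Omega\Omega^*=\Pi,\qquad 0\prec\Sigma\preceq I,\qquad \det\Sigma^2=\det\Phi/|h|^2 .
\]
Let $\Omega_1$ and $M_1=\Omega_1\Sigma$ be the last $r$ rows of $\Omega$ and $\Gamma$. Then $\Omega_1\Omega_1^*=I-B_1^\top\Phi^{-1}B_1$, whose determinant is $e^{2\varphi_{B_0}}/\det\Phi$. By interlacing and $\Sigma\preceq I$, every compression of $\Sigma^2$ has determinant at least $\det\Sigma^2$. Therefore
\[
\det(M_1M_1^*)\ge\det(\Omega_1\Omega_1^*)\det\Sigma^2=\exp(2\varphi_{B_0}-2\cP\varphi_B).
\]
The margin $\delta/2$ gives $\varphi_B\le\varphi_{B_0}+r\log(3/\delta)$ on $\cD$. By Step 1, $\det(M_1M_1^*)\ge\mu^{2r}$, and so $\|M_1(\omega)\|\ge\mu$.

Taking the real or the imaginary part of a left singular vector, we find a real unit $w$ as in Step 2 and a complex unit $c$ with $|w^\top M(\omega)c|\ge\mu/\sqrt2$. Put $\kappa=(1-|\omega|^2)^{-1/2}\ge1$ and
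\[
\xi(z)=\frac{\Gamma(z)c}{\kappa\,(1-\bar\omega z)} .
\]
Then $F\xi=0$ and $\|\xi\|_{H^2}=1$. The associated series $f$ obeys \eqref{maxvol}, and $|f(\omega)|\ge\kappa\mu/\sqrt2$.

\emph{Step 4: the finite horizon cost.} Let $\nu\in\ker F(\omega)$ and $f_\omega(z)=(f(z)-f(\omega))/(z-\omega)$. The coefficients of $f_\omega$ are $\sum_{j\ge0}f_{t+1+j}\omega^j$, and have modulus at most $\kappa$. By \eqref{pencil},
\[
f(\omega)F'\nu=fF'\nu-F\cdot(f_\omega\nu).
\]
Hence $|f(\omega)|\,[F'\nu]_T\le(4aT+\kappa\sqrt T)|\nu|$, and so $[F'\nu]_T\le8aT|\nu|/\mu$. This holds for every $\omega\in\D$. Lemma \ref{lem:dbar}(b), with $2a$ and $\delta/2$ in place of $a$ and $\delta$, now gives
\[
[d]_T\le\Big(\frac2\delta+\frac{64a^2T}{\delta^2\mu}\Big)|d|\le\frac\Lambda a|d|\qquad\text{for all }d\in\CC^n .
\]

\emph{Step 5: the infinite horizon cost.} For real $x_0$ take $d=Ax_0$, and let $\xi$ be a real minimizer for $[d]_T$. The first $T$ coefficients of $\xi(z/R)$ form a trajectory of the original pair $(A,B)$ from $x_0$. By \eqref{horizon}, it satisfies
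\[
\sum_{t<T}(|x_{t+1}|^2+|u_t|^2)\le\Lambda^2|x_0|^2,\qquad |x_T|\le R^{1-T}\Lambda|x_0|\le\tfrac12|x_0| .
\]
Repeating this construction every $T$ steps gives
\[
J(A,B)\le1+\tfrac43\Lambda^2\le C(a/\delta)^{14}(m/r)^2e^{2(\Psi_0+l)/r}.
\]
Since $m/r\le e^{l/r}$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:up}
Let $A\in\R^{n\times n}$, $Q=I$ and $\epsilon\in(0,1]$, and let $l,m$ be integers with $k_\epsilon+3\le l<m\le n$. There is $B\in\R^{n\times m}$ with orthonormal columns such that
\begin{equation}\label{up}
\lambda_{max}(P)\le\Big(\frac{2a}{\epsilon}\Big)^{C\frac{l}{l-k_\epsilon}\cdot\frac{m}{m-l}}\exp\frac{2\Psi_\epsilon}{m-l},
\end{equation}
where $C$ is an absolute constant. In particular, $l=2k_\epsilon+3$ gives the upper bound in \eqref{headline} for $4k_\epsilon+6\le m\le n$.
\end{theorem}
\begin{proof}
Take $B_0$ and $\delta=N^{-Cl/(l-k_\epsilon)}$ from Lemma \ref{lem:margin}. By Lemma \ref{lem:cmp} and \eqref{osc},
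\begin{equation}\label{psicmp}
|\Psi(A,B_0)-\Psi_\epsilon|\le k_\epsilon\log\frac1\delta+\frac l2\log\frac2{\epsilon^2}\le\frac{Cl^2}{l-k_\epsilon}\log N .
\end{equation}
Now apply Lemma \ref{lem:root} with $r=m-l$, noting that $1+l/r=m/(m-l)$.
\end{proof}

The two theorems determine the exponent whenever the multiplicity is small compared with $m$ and the exponential term dominates.

\begin{corollary}\label{cor:exact}
Along any sequence of triples $(A,m,\epsilon)$ with $m\le n$, $k_\epsilon+1=o(m)$ and $m\log(2a/\epsilon)=o(\Psi_\epsilon)$,
\[
\log J_m(A)=(2+o(1))\,\Psi_\epsilon/m .
\]
\end{corollary}
\begin{proof}
Take logarithms in \eqref{headline}.
\end{proof}

With no condition on $A$ or $m$, they determine the cost up to a fixed power and a small surplus of inputs. Define
\[
\mathcal K_m(A)=\inf\Big\{\frac{2a}{\epsilon}e^{\Psi_\epsilon/m}:\ \epsilon\in(0,1],\ k_\epsilon\le m\Big\},\qquad\inf\emptyset=\infty .
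\]

\begin{corollary}\label{cor:kreiss}
For every $A$, $m\ge1$, $\gamma\in(0,1]$ and integer $m'\ge(1+\gamma)m+4$,
\[
\mathcal K_m(A)\le2a\,(2J_m(A))^6\qquad\text{and}\qquad J_{m'}(A)\le\mathcal K_m(A)^{C/\gamma^2}.
\]
If $k_\epsilon\ge1$, then fewer than $k_\epsilon$ inputs cost at least $1/(2\epsilon)$, while $J_{m'}(A)\le\exp(N^C/\gamma^2)$ for all $m'\ge(1+\gamma)k_\epsilon+4$.
\end{corollary}
\begin{proof}
Suppose $J(A,B)=p<\infty$ with $m$ inputs, and take $\epsilon=1/(2p)$. Theorem \ref{thm:low}(b) gives $k_\epsilon\le m$ and $e^{2\Psi_\epsilon/(3m)}\le(2p)^3$. This proves the first inequality.

For the second, let $k_\epsilon\le m$, $j=\lceil\gamma m/2\rceil$ and $l=m+j+2$, so that $l+j\le m'$. If $l+j>n$, then $J_{m'}(A)\le1+a^2\le N^2$. Otherwise apply Theorem \ref{thm:up} with $l+j$ inputs, using $l/(l-k_\epsilon)\le3/\gamma$, $(l+j)/j\le6/\gamma$ and $2/j\le4/(\gamma m)$.

The lower bound in the last assertion is Theorem \ref{thm:low}(b). For the upper bound, take $m=k_\epsilon$ above; it suffices to show $\Psi_\epsilon\le k_\epsilon N^C$. Some $B_0$ with at most $4k_\epsilon$ columns has margin $N^{-C}$: use Lemma \ref{lem:margin} if $4k_\epsilon\le n$, and $B_0=I$ otherwise. Now use Lemma \ref{lem:dbar}(a) and the first inequality in \eqref{psicmp}.
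\end{proof}

\textbf{Discussion.} Corollary \ref{cor:kreiss} resembles the Kreiss matrix theorem \cite{te}: a time domain quantity is bounded on both sides by resolvent data. Here the dimension does not enter the constants.

Theorem \ref{thm:up} cannot hold for node actuators in every basis, since a diagonal matrix needs an actuator at each unstable node. It does limit how far \eqref{old} can be improved. An orthogonal change of coordinates turns our $B$ into $[e_1,\dots,e_m]$, and preserves the cost, the eigenvalues, $\mathrm{cond}(V)$ and the pseudospectra. So for $Q=I$, no lower bound for node actuators that depends only on $m$ and on orthogonal invariants of $A$ can exceed the right side of \eqref{up}.

\section{Examples}
We evaluate the bounds analytically for translation invariant networks on a line. Let $A_n=(\alpha_{i-j})_{i,j=1}^n$, where the real coefficients $\alpha_j$ are fixed and finitely many are nonzero. Assume that the symbol $s(\theta)=\sum_j\alpha_je^{ij\theta}$ is nonconstant and that $a=\max|s|>1$. Define
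\[
\psi=\sup_{z\in\D}\frac1{2\pi}\int_{|s(\theta)|>1}\log\Big|\frac{\overline{s(\theta)}-z}{1-zs(\theta)}\Big|\,d\theta>0 .
\]
Implied constants in this section may depend on $s$.

\begin{corollary}\label{cor:toep}
If $m\to\infty$ and $m/n\to0$, then $\log J_m(A_n)=(2\psi+o(1))\,n/m$.
\end{corollary}
\begin{proof}
Let $b\ge1$ be the bandwidth. For $z\in\cD$ and $t\le\frac12$, the inequality $|1-zs(\theta)|<t$ forces $|z|\ge1/(2a)$, and hence $|s(\theta)-1/z|<2at$. Up to a unimodular factor, $s-1/z$ is a polynomial of degree $2b$ in $e^{i\theta}$ or in $e^{-i\theta}$, with a fixed nonzero leading coefficient. So these $\theta$ are covered by $2b$ arcs of length $O(t^{1/(2b)})$.

The matrix $A_n$ differs by rank at most $2b$ from a circulant with eigenvalues $s(2\pi j/n)$, and both have norm at most $a$. By interlacing of singular values, for $\epsilon\le\frac12$,
\[
k_\epsilon=O(1+n\epsilon^{1/(2b)}),\qquad U_\epsilon(z)=\sum_{j=1}^n\log\max\{|1-zs(2\pi j/n)|,\epsilon\}+O(\log(1/\epsilon)).
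\]
As a function of $\theta$, the summand has at most $4b$ monotone pieces on the circle, so its total variation is $O(\log(1/\epsilon))$. We may thus replace the sum by an integral. By the arc estimate, removing the truncation changes that integral by $O(\epsilon^{1/(2b)})$. Hence, if $\epsilon\to0$ and $\log(1/\epsilon)=o(n)$, then $U_\epsilon/n$ converges uniformly on $\cD$ to $\frac1{2\pi}\int\log|1-zs(\theta)|\,d\theta$. As in \eqref{green}, the gap of this limit is $\psi$. Therefore
\begin{equation}\label{limit}
\Psi_\epsilon/n\to\psi\qquad\text{if }\epsilon\to0\text{ and }\log(1/\epsilon)=o(n).
\end{equation}
Now take $\epsilon=(m/n)^{4b}$. Then $k_\epsilon=O(1+m^2/n)=o(m)$, and Corollary \ref{cor:exact} applies.
\end{proof}

\textbf{Directed chain.} Let $s=\beta e^{i\theta}$ with $\beta>1$. Then $A_n$ is nilpotent, so bounds based on unstable eigenvalues say nothing. Yet $\psi=\log\beta$, and the best cost is $\beta^{(2+o(1))n/m}$ for $1\ll m\ll n$. When $n=(m+1)L$, actuators at nodes $L+1,2L+1,\dots,mL+1$ can cancel whatever reaches them, at cost at most $(L+1)\beta^{2L}$. Fixing $m$ and taking $\epsilon=1/n$ in \eqref{limit}, we see that the denominator $m+2k_\epsilon$ in \eqref{low} cannot be replaced by $m$.

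\textbf{Undirected path.} The path studied in \cite{sr} has $s=\frac\rho3(1+2\cos\theta)$. Let $\rho=1+\tau$ with $\tau>0$ small. As $n/m\to\infty$, the exponents in \eqref{old} and in Theorem \ref{thm:low}(a) are $O(\tau^{3/2})\,n/m$, because a fraction $O(\sqrt\tau)$ of the modes is unstable and each has $\log|\lambda|\le\tau$. The true exponent is at least of order $\sqrt\tau\,n/m$. Indeed, at $z=1/\rho$ the integrand defining $\psi$ is at least $\log3$ wherever $s\ge1+\tau/2$. On this network the optimal exponent is attained by node actuators.

\begin{corollary}
Consider the path with fixed $\rho>1$, $n=mL$ nodes, and $S=\{1,L+1,\dots,(m-1)L+1\}$. If $m\to\infty$ and $\log m=o(L)$, then
\[
\log J(A_n,B_S)=(2\psi+o(1))L=(1+o(1))\log J_m(A_n).
\]
\end{corollary}
\begin{proof}
By Corollary \ref{cor:toep}, only the upper bound is needed. Let $v_t$ collect the actuated states and $y_t$ the others. We can prescribe $v_{t+1}$ freely using an input with $|u_t|\le|v_{t+1}|+a|x_t|$. The other nodes form $m$ paths with matrix $A_{L-1}$, and
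\[
y_{t+1}=(I\otimes A_{L-1})y_t+\tfrac\rho3\,\mathcal T(I\otimes e_1)v_t,\qquad \mathcal T=I+Z\otimes\mathcal R .
\]
Here $Z$ is the $m\times m$ upper shift, and $\mathcal R$ reverses a path. The matrix $\mathcal T$ commutes with $I\otimes A_{L-1}$ and satisfies $\|\mathcal T\|\le2$ and $\|\mathcal T^{-1}\|\le m$. So $\frac3\rho\mathcal T^{-1}y_t$ evolves as $m$ uncoupled copies of $(A_{L-1},e_1)$ with input $v_t$. Controlling these optimally from time one gives
\[
J(A_n,B_S)=O(m^2)\,J(A_{L-1},e_1).
\]

The eigenvalues $s(\pi j/L)$ of $A_{L-1}$ are separated by at least a constant times $L^{-2}$. Hence this matrix has $k_\epsilon\le1$ for $\epsilon=cL^{-2}$ with a small constant $c>0$. Its unit eigenvectors have first entries $\sqrt{2/L}\sin(\pi j/L)\ge L^{-3/2}$. The estimate \eqref{split}, with $\beta=L^{-3/2}$, shows that $(A_{L-1},e_1)$ has margin $cL^{-7/2}/9$. By Lemma \ref{lem:cmp}, \eqref{osc} and \eqref{limit}, $\Psi(A_{L-1},e_1)=(\psi+o(1))L$. Lemma \ref{lem:dbar}(c) completes the proof.
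\end{proof}

\section{Conclusions}
For identity weights and freely chosen input directions, the multiplicity $k_\epsilon$ and the potential $\Psi_\epsilon$ bound the best feedback cost of any network from both sides, with constants independent of its size. The upper bound requires at least $k_\epsilon+4$ inputs. We have not optimized its constants, and we give no efficient algorithm for the determinant maximization behind it. It remains open whether the surplus of inputs in Corollary \ref{cor:kreiss} can be removed, and which other networks attain the optimal exponent with node actuators.

\end{document}
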